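# How Many States Does Learning Take?

Claude

*Autonomous unpublished manuscript*

## The Exact Asymptotic Complexity of Uniformly Good Rules for Two Actions

**Abstract**

An individual chooses again and again between two actions with unknown payoff distributions on $[0,1]$. Behavior is governed by a randomized automaton with countably many states and no outside clock. The automaton is *uniformly good* if, in every decision, the expected number of wrong choices grows more slowly than any power of the number $n$ of rounds. We show that such an automaton almost surely visits at least
$$(1-o(1))\,\log n\Big/\log\frac{\sigma+\Delta}{\sigma-\Delta}$$
different states. Here $\Delta>0$ is the difference in expected payoffs and $\sigma$ is the sum of the two mean absolute deviations from the pooled median payoff. A single automaton attains this constant in every decision with $\Delta>0$. It is improving, and it reinforces in proportion to the distance between the payoff and an estimate of the median. If $\sigma>\Delta$ and the worse payoff is not deterministic, then coming within a factor $1+\varepsilon$ of the bound costs of the order of $\varepsilon^{-1}\log n$ wrong choices. For any number of Bernoulli actions, and automata that choose a single action in each state, we find the exact constant for each action.

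Keywords: improving, maximizing, aspiration level, automata, bounded rationality.

JEL classification: D81, D83.

## 1 Introduction

A theory of bounded rationality has to say which of the many plausible rules of thumb deserves attention. One natural answer is to take the simplest rule that learns well. For this to be of use we need to know how simple such a rule can be and what it looks like.

Schlag (2001) proposes to select among rules without a prior. His individual faces two actions and knows only bounds on the payoffs. Rules are automata, and their complexity is the number of states. Within a class of *linear reinforcement rules* he selects rules with two and with four states. He then allows infinitely many states and finds rules that are *maximizing*, in that they eventually choose the better action. None of these is *improving*, in the sense of raising expected payoffs from every state. This leaves a question between the finite and the infinite case: how many of its infinitely many states must a good rule actually use?

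We answer this question among all automata. As the standard of good learning we take that of Lai and Robbins (1985): in every decision the expected number of mistakes is smaller than any power of the number of rounds. They determine how many mistakes such a rule must make. We determine how many states it must visit.

For two actions with different means the answer is $\log n/\log\lambda$ to first order, where $\lambda=(\sigma+\Delta)/(\sigma-\Delta)$. No uniformly good rule visits fewer states (Theorem 4). One rule, which knows neither the distributions nor the horizon, attains the bound in all these decisions (Theorem 9). This rule is both improving and maximizing, so these two properties cost no states to first order.

Counting states also selects a functional form. The rule compares each payoff with an aspiration level, in the spirit of Simon (1955), and adjusts its confidence with a probability that grows linearly in the distance from this level. The aspiration level approaches the median of the pooled payoffs. If $\lambda<\infty$, this is the only best form among counters that react in the same way in each position (Proposition 7). The uniformly good rules in Schlag's linear class miss even the order $\log n$ (Proposition 5).

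Simplicity has a price. If $\lambda<\infty$ and the worse payoff is random, no rule of least complexity has logarithmic regret, and we find the exact order of the trade-off (Theorem 11). Finally, for $K$ Bernoulli actions with a unique best one, and rules that do not mix within a state, each action needs $\log n$ states divided by its gap in log odds (Theorem 12).

The closest earlier work is by Hellman and Cover (1970) and Cover and Hellman (1970). They consider a fixed finite automaton that has to decide between two known hypotheses. Its error is at best exponentially small in the number of states, at a rate given by extreme likelihood ratios, and a counter nearly attains this bound. This suggests the order $\log n$, and we take the idea of the counter from them. Their bound does not apply to an infinite automaton, of which a random part is used, or to unknown distributions. Börgers and Morales (2004) derive optimal small automata in an example with a prior. Liau et al. (2018) obtain logarithmic regret with a constant number of memory words, which amounts to polynomially many states. With a free clock finite memory suffices for long-run optimality (Cover, 1968), so time keeping has to be counted. Berg et al. (2023) survey inference with limited memory. Börgers et al. (2004) study the structure of improving rules, and Denisov and Walton (2020) obtain nearly logarithmic regret from a time-independent adjustment of choice probabilities. We know of no earlier result that identifies the constant above.

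The main tool is a change of measure inequality in which a state is charged once if it is visited, however often, and not at all otherwise (Lemma 2). It is related to the entrywise perturbation bounds for finite Markov chains of O'Cinneide (1993), who charges every state, and of Thiede et al. (2015).

Sections 2 and 3 contain the model and the criteria. Section 4 proves the lower bound. Section 5 introduces the counters, from which Section 6 builds the selected rule. Section 7 treats more actions, with the proof in the appendix, and Section 8 concludes.

## 2 The Setting

A *decision* is a pair $P=(P_1,P_2)$ of distributions on $[0,1]$. Choosing action $i$ yields a payoff $X_i$ with distribution $P_i$ and mean $\pi_i$, independently of the past. Only this payoff is observed. Let $\Delta=|\pi_1-\pi_2|$. The decision is *Bernoulli* if all payoffs are $0$ or $1$.

A *rule* $(S,f,g)$ consists of a countable set of states $S$ with an initial distribution, a choice function $g$ and a measurable transition function $f$. In state $s$, action $i$ is chosen with probability $g(s)_i$. If it yields $x$, the next state is $s'$ with probability $f(s,i,x)_{s'}$. Neither function depends on the round.

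A rule is *improving* if, in every decision and given any present state, the expected payoff of the next round is at least that of the present round. Unconditional expected payoffs are then nondecreasing, so the rule is also ex-ante improving in Schlag's sense for each discount factor. A rule is *maximizing* if the probability that its state assigns to the better action converges to one almost surely whenever $\Delta>0$.

The *linear reinforcement rules* of Schlag (2001) have their states on a line, start in the middle and move only to neighboring states. We use two further properties. Exchanging the actions amounts to reflecting the line. The probability of a step up is nondecreasing in $\pi_1$ and nonincreasing in $\pi_2$, and the reverse holds for a step down.

## 3 Selection

A *mistake* is the choice of an action that does not have the highest mean. Let $N_n$ be the number of mistakes in the first $n$ rounds. A rule is *uniformly good* if $EN_n=O(n^\alpha)$ for every $\alpha>0$ in every decision. Among these rules we look for the least complex.

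Let $\mathcal R_n$ be the set of states visited in the first $n$ rounds and let $M_n=|\mathcal R_n|$. Our lower bounds concern $M_n$. For upper bounds we ask for more, since a rule might visit few states and yet draw them from a very large set. We say that a rule *fits into $\mu\log n$ states* in decision $P$ if there are nonrandom sets $V_n\subset S$ such that
$$\limsup |V_n|/\log n\le\mu\quad\text{and, almost surely,}\quad \mathcal R_n\subset V_n\text{ for all large }n .$$
The sets may depend on $P$. The rule may not.

For $\Delta>0$ let
$$\sigma=\min_{c\in\mathbb R}\big(E|X_1-c|+E|X_2-c|\big),\qquad \lambda=\lambda(P)=\frac{\sigma+\Delta}{\sigma-\Delta}\in(1,\infty],$$
with $1/\log\infty=0$. The minimizers are the medians of $(P_1+P_2)/2$, which we call the *medians of $P$*. When $\Delta$ is small relative to $\sigma$, the constant $1/\log\lambda$ is close to $\sigma/(2\Delta)$.

Given an aspiration level $c$, measure the news in favor of action 1 by
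$$\phi_c(1,x)=x-c,\qquad \phi_c(2,x)=c-x .$$
Write $P(u)=\sum_i\int u(i,x)\,dP_i(x)$, and let $U(c)=P(\phi_c^+)$ and $D(c)=P(\phi_c^-)$ be expected good and bad news. Both are at most one for $c\in[0,1]$, and
$$U-D=\pi_1-\pi_2,\qquad U+D=E|X_1-c|+E|X_2-c|. \tag{1}$$
So the medians are the minimizers of $D$. With $D^*=\min D$ and $\pi_1>\pi_2$ we have $\lambda=1+\Delta/D^*$.

The following is an instance of the duality between gain-loss ratios and extreme densities (compare Bernardo and Ledoit, 2000).

**Lemma 1** *Let $\pi_1>\pi_2$ and $\lambda<\lambda'<\infty$. There is a decision $Q$ in which action 2 is strictly better, and a number $a>0$, such that $aP_i\le Q_i\le\lambda' aP_i$ for $i=1,2$.*

**Proof.** Realize $X_1$ as a nondecreasing and $X_2$ as a nonincreasing function of one uniform variable $v$. Then $\min\{X_1(v),X_2(v)\}\le\max\{X_1(v'),X_2(v')\}$ for all $v,v'$. So some constant $c_0$ always lies between $X_1$ and $X_2$. The inequality
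$$(X_2-X_1)^+\le(c-X_1)^++(X_2-c)^+$$
holds for every $c$, with equality for $c=c_0$. Hence $E(X_2-X_1)^+=D^*>0$ and $E(X_1-X_2)^+=\lambda D^*$.

Give the event $\{X_2>X_1\}$ weight $\lambda'a$ and its complement weight $a$, where $a$ normalizes. The mean of $X_1-X_2$ becomes $a(\lambda-\lambda')D^*<0$. Let $Q_1,Q_2$ be the new marginals. ■

## 4 A Lower Bound on Complexity

The usual change of measure pays for each observation. The next lemma pays for each state.

**Lemma 2** *Let $p$ and $p'$ be Markov chains with the same initial distribution on a countable set $S$, with two further absorbing states "win" and "lose". Suppose that*
$$a_s\,p(s,\cdot)\le p'(s,\cdot)\le b_s\,p(s,\cdot)\quad\text{for each }s\in S,$$
*where $0<a_s\le b_s<\infty$, and put $r_s=a_s/b_s$. If $\mathcal R$ is the set of states in $S$ that are visited, then*
$$\Pr\nolimits_{p'}(\text{win})\ \ge\ E_p\Big[\mathbf 1_{\text{win}}\prod_{s\in\mathcal R}r_s\Big].$$

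**Proof.** Write $h(\cdot)$ for the probability of winning. First consider three chains $k',k,k^0$ that agree except in one state $s$. There $k'$ moves as $p'$, $k$ moves as $p$, and $k^0$ moves to "lose".

Let $\beta$ be the probability of reaching $s$. Starting from $y$, let $v(y)$ be the probability of never being in $s$, and $u(y)$ the probability of winning without ever being in $s$. These quantities are the same for the three chains. Splitting the path at its visits to $s$ gives
$$h(k)=h(k^0)+\beta\,\frac{\sum_y p(s,y)u(y)}{\sum_y p(s,y)v(y)},$$
with $0/0=0$. The same formula holds for $k'$ with $p'$ in place of $p$. This replacement multiplies the numerator by at least $a_s$ and the denominator by at most $b_s$. Therefore
$$h(k')\ge r_s\,h(k)+(1-r_s)\,h(k^0). \tag{2}$$

Now fix a finite $V\subset S$. Start from $p'$ and send all states outside $V$ to "lose", which can only lower $h$. Apply (2) to the states of $V$ one after the other. We get $h(p')\ge E\,h(p^\omega)$. Here $\omega$ is a random subset of $V$ that contains each $s$ independently with probability $r_s$, and $p^\omega$ moves as $p$ on $\omega$ and loses on $S\setminus\omega$. Since $h(p^\omega)=\Pr_p(\text{win},\ \mathcal R\subset\omega)$,
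$$h(p')\ge E_p\Big[\mathbf 1_{\text{win}}\mathbf 1_{\mathcal R\subset V}\prod_{s\in\mathcal R}r_s\Big].$$
A winning path visits finitely many states, so the claim follows as $V$ increases to $S$. ■

The next lemma holds for any finite number of actions.

**Lemma 3** *Let action 1 be the only best action in $P$ and not a best action in $Q$. Consider a rule with $EN_n=O(n^\alpha)$ for all $\alpha>0$ in both decisions. Suppose that $a_sP_i\le Q_i\le b_sP_i$ whenever $g(s)_i>0$, where $0<a_s\le b_s<\infty$. Then*
$$E_P\prod_{s\in\mathcal R_n}\frac{a_s}{b_s}\le n^{-1+o(1)} .$$

**Proof.** Stop the rule after each choice with probability $1/n$. Declare a win if the last choice was action 1 and a loss otherwise. The last round $\zeta$ is geometric with mean $n$ and independent of play. Each transition probability out of $s$ is an integral of a nonnegative function against the distributions of the actions used in $s$. So Lemma 2 applies to the chains induced by $P$ and $Q$.

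In either decision and for $\alpha\in(0,1)$, the probability of a mistake in round $\zeta$ is
$$\frac1n\sum_t\Pr(\zeta\ge t)\Pr(\text{mistake in round }t)=\frac1n EN_\zeta=O(n^{\alpha-1}),$$
by Jensen's inequality. A win is a mistake in $Q$ and a loss is a mistake in $P$. Hence
$$E_P\prod_{s\in\mathcal R_\zeta}r_s\le\Pr\nolimits_Q(\text{win})+\Pr\nolimits_P(\text{lose})=O(n^{\alpha-1}).$$
The left side is at least $\Pr(\zeta\le n)\,E_P\prod_{s\in\mathcal R_n}r_s$, and $\Pr(\zeta\le n)\ge1/2$. ■

**Theorem 4** *For every uniformly good rule and every decision with $\Delta>0$,*
$$\liminf_{n\to\infty}\frac{M_n}{\log n}\ge\frac1{\log\lambda}\quad\text{almost surely.}$$

**Proof.** We may assume that $\lambda<\lambda'<\infty$. Lemmas 1 and 3 give $E(\lambda')^{-M_n}\le n^{-1+o(1)}$. So for any $\mu>0$,
$$\Pr(M_n\le\mu\log n)\le n^{\mu\log\lambda'-1+o(1)} . \tag{3}$$
If $\mu\log\lambda'<1$, this is summable along $n=2^j$. The Borel-Cantelli lemma and the monotonicity of $M_n$ give $\liminf M_n/\log n\ge\mu$. Let $\lambda'$ decrease to $\lambda$. ■

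The proof compares only decisions with the same null sets. So the theorem also holds for Schlag's payoff interval $(0,1)$.

A linear reinforcement rule must be prepared for small differences in payoffs, and it uses the same states when differences are large. This is costly.

**Proposition 5** *A uniformly good linear reinforcement rule has $EM_n/\log n\to\infty$ in every decision with $\Delta>0$.*

**Proof.** Let $\pi_1>\pi_2$ and fix $C>0$. Choose a Bernoulli decision $P'$ with $\pi_2<\pi_2'<\pi_1'<\pi_1$ and means so close that $1/\log\lambda(P')>3C$. Put $j=\lceil C\log n\rceil$. By Theorem 4, in $P'$ the rule reaches position $j$ or $-j$ within $n$ rounds with probability tending to one. Reaching $-j$ in $P'$ is as likely as reaching $j$ in the decision $P''$ obtained from $P'$ by exchanging the actions.

Steps up are at least as likely in $P$ as in $P'$ or $P''$, and steps down are at most as likely. As no position can be skipped, the probability of reaching $j$ within $t$ rounds is nondecreasing in the starting position up to $j$. Induction on $t$ then shows that this probability is at least as large in $P$ as in $P'$ and in $P''$. So in $P$ the rule reaches $j$ within $n$ rounds with probability at least $1/2-o(1)$. Hence $\liminf EM_n/\log n\ge C/2$. ■

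## 5 Reinforcement around an Aspiration Level

Our rule holds one action as the *incumbent* and calls the other the *challenger*. We describe behavior when the incumbent is action 1. Otherwise the labels are exchanged, also in $\phi_c$, $U$ and $D$.

Consider a state in which the challenger has probability $q\in(0,1)$, and let $\underline q=\min\{q,1-q\}$. If action $i$ is chosen, the round is *counted* with probability $\underline q/g(s)_i$, independently of the payoff. Other rounds leave the state unchanged. So a round is counted with probability $2\underline q$, and in a counted round both actions are equally likely. The expected number of mistakes per counted round is $1/2$ if the worse action has probability at most $1/2$. It is at most $1/(2\underline q)$ in any case.

A *ladder* has parameters $c\in[0,1]$, $\eta\in(0,1]$ and $\kappa>0$, and rungs $-B,\dots,L$. It starts on rung $0$ and ends when $-B$ or $L$ is reached. On rung $j$ the challenger has probability $q(j)\in(0,1)$, where
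$$q(j)-q(j+1)=b\kappa^j\quad\text{for some }b>0. \tag{4}$$
After a counted payoff $x$ from action $i$ the individual moves
$$\text{up with probability }\frac{\phi_c^+(i,x)+\eta}{2(1+\kappa)},\qquad\text{down with probability }\frac{\kappa\,(\phi_c^-(i,x)+\eta)}{2(1+\kappa)} .$$
Reinforcement in proportion to the distance from an aspiration level is familiar from Börgers and Sarin (2000). The term $\eta$ keeps the walk moving and will vanish in the limit. The odds of a step up against a step down are
$$\theta=\frac{U(c)+2\eta}{\kappa\,(D(c)+2\eta)} .$$

**Lemma 6** *(i) The improving condition holds on every rung other than the two ends.*

*(ii) If $\theta\le1$, the probability of ever climbing $j$ rungs is at most $\theta^j$. If $\theta\ge1$, the probability of ever falling $j$ rungs is at most $\theta^{-j}$.*

*(iii) From any rung, the expected number of counted rounds is at most $2(B+L)^2/\eta$. If $\theta>1$, then from rung $0$ it is at most $4(1+\kappa)L/\big((U(c)+2\eta)(1-1/\theta)\big)$.*

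**Proof.** A counted round leads up with probability $(U+2\eta)/(4+4\kappa)$ and down with probability $\kappa(D+2\eta)/(4+4\kappa)$. By (4) and (1), the expected change in the probability of action 1 on rung $j$ is
$$\frac{2\underline q}{4(1+\kappa)}\big[(U+2\eta)b\kappa^j-\kappa(D+2\eta)b\kappa^{j-1}\big]=\frac{\underline q\,b\kappa^j}{2(1+\kappa)}(\pi_1-\pi_2).$$
This proves (i). Part (ii) is the gambler's ruin bound.

For (iii), a counted round is a step with probability at least $\eta/2$. The squared distance from the end away from which the walk drifts (either end if $\theta=1$) grows in expectation by at least one per step. So there are at most $(B+L)^2$ steps in expectation. The last claim is Wald's identity, since the final rung is at most $L$. ■

To see why this form is the right one, consider any counter that moves up with probability $u(i,x)$ and down with probability $\kappa d(i,x)$ in each position. Fixed choice probabilities can be absorbed into $u$ and $d$. Call bounded measurable $u,d\ge0$ *admissible* if $Q(u)\le Q(d)$ in every decision $Q$ in which action 1 is not strictly better. In such decisions the counter climbs $L$ rungs with probability at most $\kappa^{-L}$. In $P$ it drifts upward only if $\kappa<P(u)/P(d)$. So the larger this ratio is, the fewer rungs are needed.

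**Proposition 7** *Let $\pi_1>\pi_2$ and $\lambda<\infty$. Every admissible pair satisfies $P(u)\le\lambda P(d)$. It satisfies $P(u)=\lambda P(d)>0$ if and only if $u=t\phi_c^+$ and $d=t\phi_c^-$ almost surely under $P$, for some $t>0$ and some median $c$ of $P$.*

**Proof.** We may assume $P(u)>P(d)$. Let $e=u-d$. The supremum of $Q(e)$ over decisions with $\pi_1(Q)-\pi_2(Q)=z$ is a bounded concave function of $z\in[-1,1]$, and it is at most zero at $z=0$. If $t$ is a supergradient at zero, then $Q(e)\le t(\pi_1(Q)-\pi_2(Q))$ for all $Q$. Taking $Q=P$ shows that $t>0$.

Taking point masses gives $e(1,x)-tx\le-e(2,y)-ty$ for all $x,y$. Choose $c$ so that $-tc$ lies between the two sides. Then $u-d\le t\phi_c$. Since $u,d\ge0$, this implies $d\ge t\phi_c^-$. Therefore
$$P(d)\ge tD(c)\ge tD^*,\qquad P(u)-P(d)\le t\Delta ,$$
and so $P(u)/P(d)\le1+\Delta/D^*=\lambda$. Equality requires that $c$ is a median and that $d=t\phi_c^-$ and $u-d=t\phi_c$ almost surely. The converse follows from (1). ■

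## 6 A Least Complex Rule

The best ladder depends on the decision. Following an idea of Chernoff (1959), we use a rough estimate to design a test that is valid whether or not the estimate is right. Time is kept by rare transitions, as in Morris (1978).

### 6.1 Stages and surveys

The rule runs through stages $k=1,2,\dots$. Let
$$w_k=\big\lceil\exp\sqrt{\log k}\,\big\rceil,\qquad W_k=\sum_{j<k}w_j,\qquad q_k=\tfrac12e^{-W_k}.$$
The sequence $w_k$ is slowly varying. In particular $w_k=k^{o(1)}$ and $W_k\sim kw_k$. We call a sequence *negligible* if it tends to zero faster than any power of $k$.

Each stage contains a survey, which we define for $K$ actions. In this section $K=2$. Let $H_m=Km^2\,2^{Km}$. The stages are grouped into consecutive *cycles*. A cycle that starts in stage $k$ has as its *precision* the largest $m$ with $mH_m\le(\log k)^{1/4}$, or $m=1$ if there is none. It consists of $H=H_m$ stages, which have *offsets* $h=0,\dots,H-1$. The precision tends to infinity with $k$.

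The *survey* of stage $k$ collects $t_k=\lceil\log^2(k+1)\rceil$ counted payoffs from each action in turn. Payoffs of the other actions are ignored meanwhile. For each action $i$ and each $j=1,\dots,m$ it records the frequency of payoffs that are at most $j/m$. The survey is *accurate* if all $Km$ frequencies are within $1/(3mH)$ of their probabilities.

At the end each frequency is rounded down to the grid $(\mathbb Z+h/H)/m$. Only this rounded vector, the *report*, is remembered. To each report we assign once and for all a decision $\hat P$ whose corresponding probabilities are within $2/m$ of the report. If there is none, $\hat P$ is arbitrary.

Shifting the grid ensures that in most stages only one report is likely. The device is a deterministic version of the randomly shifted rounding of Impagliazzo et al. (2022).

**Lemma 8** *Fix a decision $P$.*

*(i) The survey of stage $k$ has $o(w_k)$ states and is inaccurate with negligible probability.*

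*(ii) After an accurate survey, the means of any 1-Lipschitz function under $P_i$ and $\hat P_i$ differ by at most $6/m$.*

*(iii) If accurate surveys can produce $\rho_k$ different reports in stage $k$, then $\sum_{j\le k}\rho_jw_j\le(1+o(1))W_k$.*

**Proof.** (i) As $Km=O(\log\log k)$, the number of states is at most $Kt_k(t_k+1)^{Km}=\exp O((\log\log k)^2)=o(w_k)$. For large $k$, Hoeffding's inequality bounds the probability of inaccuracy by $2Km\exp(-\frac29(\log k)^{3/2})$.

(ii) The report is within $2/m$ of the true probabilities, so a suitable $\hat P$ exists. The distribution functions $F_i$ and $\hat F_i$ then differ by at most $4/m$ at the points $j/m$. By monotonicity, $\int_0^1|F_i-\hat F_i|\le4/m+2/m$.

(iii) The grids of a cycle are disjoint and their union has spacing $1/(mH)$. So for each of the $Km$ probabilities, at most one offset has a grid point within distance $1/(3mH)$ of it. Hence $\rho_k=1$ in all but $Km$ stages of the cycle, and $\rho_k\le2^{Km}$ in these. The sum of $\rho_k$ over the cycle is at most $H(1+1/m)$. Cycles have length $o(k)$. Thus $w_k$ varies by a factor $1+o(1)$ within a cycle, and completing the last cycle adds only $o(W_k)$. ■

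### 6.2 The rule

Fix a *slack* $\varepsilon\in[0,1]$. The *Median Aspiration Rule* starts with an arbitrary incumbent. Stage $k$ has up to three parts.

**Survey.** The survey is carried out with the challenger having probability $q_k$ throughout.

**Test.** Let $c$ be a median of $\hat P$, and let $\hat U,\hat D$ be the values of $U(c),D(c)$ in $\hat P$. Put
$$\eta=m^{-1/2},\qquad\hat\lambda=\frac{\hat U+2\eta}{\hat D+2\eta},\qquad\log\kappa=\max\Big\{\eta,\ \frac{\log\hat\lambda}{1+\varepsilon}-13\eta\Big\}.$$
Run the ladder with these parameters and
$$B=\lceil\sqrt{w_k}\,\rceil,\qquad L=\Big\lceil\frac{w_k+1}{\log\kappa}\Big\rceil,\qquad q(j)=q_k-(q_k-q_{k+1})\frac{\kappa^j-1}{\kappa^L-1}.$$
Reaching the top means that the test is *passed*. The top rung is identified with the first state of stage $k+1$ with the same incumbent. The bottom rung is identified with rung $0$ of the review. Since $\kappa^L\ge e^2$, its probability $q'=q(-B)$ lies between $q_k$ and $1.2q_k$.

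**Review.** Run the ladder with $c=1/2$, $\eta=1$, $B=L=k^2$ and
$$q(k^2)=q_{k+1},\qquad q(0)=q',\qquad q(-k^2)=1-q_{k+1}.$$
These values are decreasing in the rung, and (4) determines the parameter $\kappa$ of the review by
$$\kappa^{k^2}=\frac{q'-q_{k+1}}{1-q_{k+1}-q'} . \tag{5}$$
The top rung is the first state of stage $k+1$ with the same incumbent. The bottom rung is the first state of stage $k+1$ with the other incumbent.

A state consists of the stage, the incumbent and the current part. It also holds either the counts of the survey, or the report and the rung. Each stage has finitely many states. In all states of stage $k$ both actions have probability at least $q_{k+1}$.

### 6.3 Performance

**Theorem 9** *The Median Aspiration Rule with slack $\varepsilon\in[0,1]$ is improving. In every decision with $\Delta>0$:*

*(i) it fits into $\dfrac{1+\varepsilon}{\log\lambda}\log n$ states;*

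*(ii) $EN_n\le(\log n)^{1+o(1)}$, so that the rule is uniformly good and maximizing;*

*(iii) if $\varepsilon>0$ and $\lambda<\infty$, then $\limsup EN_n/\log n\le C/\varepsilon$, where $C$ depends only on the decision.*

*In particular, for $\varepsilon=0$ we have $M_n/\log n\to1/\log\lambda$ almost surely.*

**Proof.** Choice probabilities do not change during a survey, and they agree wherever two states have been identified. So the rule is improving by Lemma 6(i). Now fix $P$ with $\pi_1>\pi_2$; the other case is the same. Statements about stage $k$ are meant for large $k$.

*Step 1: reviews are reliable.* By (5), the parameter of the review satisfies $q_{k+1}\le\kappa^{k^2}\le3q_k<1$. Hence $|\log\kappa|\le(W_{k+1}+1)/k^2\to0$. Put $\gamma=\frac12\log(1+\Delta/3)$. Since $U,D\le1$, the odds of the review are at least $e^\gamma$ if the incumbent is action 1, and at most $e^{-\gamma}$ if it is action 2. By Lemma 6(ii), a review ends with incumbent 2 with probability at most $e^{-\gamma k^2}$.

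*Step 2: the incumbent is rarely wrong.* If the incumbent is action 2, then the test has $\theta\le1/\kappa$ whatever the report. It is passed with probability at most $\kappa^{-L}\le e^{-w_k-1}$. So the probability $e_k$ that stage $k$ has incumbent 2 satisfies
$$e_{k+1}\le e^{-w_k-1}e_k+e^{-\gamma k^2}.$$
Multiply by $e^{W_{k+1}+k+1}$ and sum over $k$. Since $W_k=k^{1+o(1)}$, we obtain
$$e_k=O(e^{-W_k-k}). \tag{6}$$

*Step 3: tests are usually passed.* Suppose that the incumbent is action 1 and the survey is accurate. By Lemma 8(ii), the functions $U$ and $D$ of $P$ and of $\hat P$ differ by at most $12/m=12\eta^2$. As $c$ minimizes $D$ in $\hat P$, we get $\hat D\to D^*$ and $\hat U\to D^*+\Delta$. Hence $\hat\lambda\to\lambda$, uniformly over accurate reports, also when $\lambda=\infty$. So the maximum that defines $\log\kappa$ is attained by its second term, and
$$L+B=\Big(\frac{1+\varepsilon}{\log\lambda}+o(1)\Big)w_k. \tag{7}$$
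The logarithms of $U(c)+2\eta$ and $\hat U+2\eta$ differ by at most $6\eta$, and likewise for $D$. Therefore
$$\log\theta\ge\log\hat\lambda-12\eta-\log\kappa=\frac{\varepsilon}{1+\varepsilon}\log\hat\lambda+\eta. \tag{8}$$
The test fails with probability at most $\exp(-\eta\sqrt{w_k})$, which is negligible.

Call a stage *good* if the incumbent is action 1, the survey is accurate and the test is passed. By (6), Lemma 8(i) and the last bound, stage $k$ fails to be good with negligible probability. Almost surely all but finitely many stages are good.

*Step 4: few stages are reached.* Let $k_0$ be the first stage with $W_{k_0}\ge\log n$, and let $k(n)=k_0+\lceil2\sqrt{\log n}\,\rceil$. Then $k_0=(\log n)^{1-o(1)}$, so $k(n)\sim k_0$ and $W_{k(n)}\sim\log n$.

Whatever happened before, the first state of stage $j$ is left with probability $q_j$ per round. For $j\ge k_0$ it is left within $n$ rounds with probability at most $nq_j\le e^{-(j-k_0)}$. Multiplying over $j=k_0,\dots,k(n)$ gives
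$$\Pr(\text{stage }k(n)\text{ is completed within }n\text{ rounds})\le n^{-2}. \tag{9}$$

*Step 5: states.* For each $k\le k(n)$, put into $V_n$ the states of the survey with incumbent 1, and the rungs of those tests with incumbent 1 that can follow an accurate survey. Add the first $\lfloor\sqrt{\log n}\rfloor$ states of a fixed enumeration of $S$. By (7) and Lemma 8,
$$|V_n|\le\Big(\frac{1+\varepsilon}{\log\lambda}+o(1)\Big)\log n .$$
Every stage ends almost surely. So the stages that are not good visit only finitely many states in total, and these lie in $V_n$ for large $n$. By (9) and the Borel-Cantelli lemma, the first $n$ rounds eventually belong to stages $k\le k(n)$. This proves (i).

*Step 6: mistakes.* The survey has $4t_k$ counted rounds in expectation. Since $\log\kappa\ge\eta$ in the test, Lemma 6(iii) bounds the corresponding number by $k^{o(1)}$ for the test, whatever the report. For the review the bound is $8k^4$.

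With incumbent 2, a counted round costs at most $1/(2q_{k+1})=e^{W_{k+1}}$ mistakes in expectation. By (6), this case contributes $O(k^4e^{w_k-k})$, which is summable.

Now let the incumbent be action 1. In the review, $\kappa<1$ and (4) give $q(j)-q_{k+1}\le\kappa^{j+k^2}$. So $q(j)\le1/2$ on all rungs $j\ge-k^2/2$. The walk falls below these rungs with probability at most $e^{-\gamma k^2/2}$. A review therefore costs at most
$$8k^4\big(1+e^{W_{k+1}-\gamma k^2/2}\big)=O(k^4)$$
mistakes in expectation. Reviews occur with negligible probability, so their contribution is summable. The same holds for tests after inaccurate surveys.

There remain the survey and the test after an accurate survey. In both, a counted round costs $1/2$ mistake. The survey costs $2t_k=o(w_k)$ and the test costs $k^{o(1)}$. Summing over $k\le k(n)$ and using (9) gives $EN_n\le(\log n)^{1+o(1)}$. The probability of action 1 is a bounded submartingale, so it converges almost surely. Its limit is one because $EN_n=o(n)$. This proves (ii).

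If $\varepsilon>0$ and $\lambda<\infty$, use the second bound of Lemma 6(iii) together with (7), (8), $U\ge\Delta$ and $\kappa\le\lambda+o(1)$. The test then costs at most $(\nu_\varepsilon+o(1))w_k$ mistakes, where
$$\nu_\varepsilon=\frac{2(1+\lambda)(1+\varepsilon)}{\Delta\,\log\lambda\,\big(1-\lambda^{-\varepsilon/(1+\varepsilon)}\big)} .$$
Hence $\limsup EN_n/\log n\le\nu_\varepsilon$. As $\varepsilon\nu_\varepsilon$ is bounded on $(0,1]$, (iii) follows. The last claim combines (i) with Theorem 4. ■

Schlag assumes that transition probabilities are linear in the payoff. We can determine what this assumption alone costs.

**Corollary 10** *Consider uniformly good rules for which $f(s,i,x)$ is affine in $x$. For $\pi_1>\pi_2$, the lower bound of Theorem 4 holds with $\lambda$ replaced by*
$$\lambda_0=\max\Big\{\frac{\pi_1}{\pi_2},\ \frac{1-\pi_2}{1-\pi_1}\Big\}.$$
*One improving rule of this kind fits into $\log n/\log\lambda_0$ states in all these decisions. If payoffs lie in $(0,1)$, then $\lambda_0<\lambda$.*

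**Proof.** Such a rule behaves as it does in the Bernoulli decision with the same means. There $D(c)=c(1-\pi_1)+(1-c)\pi_2$ on $[0,1]$, so the value of $\lambda$ is $\lambda_0$. To attain the bound, replace each payoff $x$ by one with probability $x$ and by zero otherwise, and apply the Median Aspiration Rule with $\varepsilon=0$. If payoffs lie in $(0,1)$, neither $0$ nor $1$ is a median. So $D^*<\min\{D(0),D(1)\}=\min\{\pi_2,1-\pi_1\}$. ■

For linear transitions the best aspiration level is thus $0$ if $\pi_1+\pi_2<1$ and $1$ if $\pi_1+\pi_2>1$. These are purely positive and purely negative reinforcement, the two kinds of behavior that Schlag finds undominated among two-state rules.

### 6.4 The price of simplicity

The order $1/\varepsilon$ in Theorem 9(iii) cannot be improved.

**Theorem 11** *Let $\pi_1>\pi_2$ and $\lambda<\infty$, and let $P_2$ have variance $v>0$. For all sufficiently small $\varepsilon>0$, a uniformly good rule with $\limsup M_n/\log n\le(1+\varepsilon)/\log\lambda$ almost surely in $P$ satisfies*
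$$\liminf_{n\to\infty}\frac{EN_n}{\log n}\ge\frac{v}{4\varepsilon\log^2\lambda}.$$
*In particular, $EN_n/\log n\to\infty$ for any uniformly good rule with $M_n/\log n\to1/\log\lambda$ almost surely in $P$.*

**Proof.** We change the decision in two steps, paying first for observations and then for states. Let $t=2\varepsilon\log\lambda/v$, with $\varepsilon$ so small that $t\le1/2$ and $tv<\Delta$. Define a decision $R$ by $R_1=P_1$ and $dR_2/dP_2=1+t(x-\pi_2)$.

The difference in means in $R$ is $\Delta-tv>0$. As the density is increasing, $D(c)$ is at least as large in $R$ as in $P$. Using $D^*+\Delta\le1$,
$$\lambda(R)\le\frac{D^*+\Delta-tv}{D^*}\le\lambda e^{-tv}=\lambda^{1-2\varepsilon}.$$
Since $(1+\varepsilon)(1-2\varepsilon)<1-\varepsilon$, we can choose $\mu>(1+\varepsilon)/\log\lambda$ and $\lambda'>\lambda(R)$ with $\mu\log\lambda'\le1-\varepsilon$. Applying (3) in $R$ gives
$$\Pr\nolimits_R(M_n\le\mu\log n)\le n^{-\varepsilon+o(1)} .$$

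The log likelihood ratio of $P$ against $R$ after $n$ rounds is $Z_{N_n}$. Here $Z_j$ is the sum of $-\log(1+t(x-\pi_2))$ over the first $j$ payoffs $x$ of action 2. Under $P$ these terms have a mean in $[0,t^2v]$, because $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$.

Take $\nu>0$ and $\beta$ with $\nu t^2v<\beta<\varepsilon$. By the strong law of large numbers, $\max_{j\le\nu\log n}Z_j\le\beta\log n$ with $P$-probability tending to one. Hence
$$\Pr\nolimits_P(M_n\le\mu\log n,\ N_n\le\nu\log n)\le n^{\beta}\,n^{-\varepsilon+o(1)}+o(1)\to0 .$$
By assumption $M_n\le\mu\log n$ with probability tending to one, so the same is true of $N_n>\nu\log n$. This holds for every $\nu<\varepsilon/(t^2v)=v/(4\varepsilon\log^2\lambda)$. ■

## 7 More Actions

Now let there be $K\ge2$ actions. We consider only Bernoulli decisions with all $\pi_i\in(0,1)$, and *uniformly good* refers to these decisions. A rule is *pure* if a single action is chosen in each state. Transitions may still be random. Let $M_{n,i}$ be the number of states visited by round $n$ in which action $i$ is chosen.

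Write $\ell(\pi)=\log\frac{\pi}{1-\pi}$. If action 1 is the only best action, put
$$\delta_i=\ell(\pi_1)-\ell(\pi_i)\ \text{ for }i\ne1,\qquad\delta_1=\min_{i\ne1}\delta_i ,$$
and correspondingly for any other best action.

**Theorem 12** *(i) For every uniformly good pure rule and every such decision with a unique best action, $\liminf M_{n,i}/\log n\ge1/\delta_i$ almost surely for each $i$.*

*(ii) There is a pure rule with $EN_n=O(\log^3n)$ in all such decisions, including those with ties. Whenever the best action is unique it fits into $\big(\sum_{i=1}^K1/\delta_i\big)\log n$ states, so that $M_{n,i}/\log n\to1/\delta_i$ almost surely for each $i$.*

Notice that the best action needs as many states as its closest rival. Observations of the best action cost no mistakes, but remembering what they showed takes states. For $K=2$, a comparison with Corollary 10 shows that mixing within states strictly lowers the constant unless $\pi_1+\pi_2=1$.

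## 8 Conclusion

For two actions with different means, the requirement of learning well fixes the least number of states to first order. One rule attains this number in every such decision while being improving and maximizing. Its form, reinforcement around the median payoff, comes out of the minimization.

The results are asymptotic for a fixed decision, and the lower order terms of our rule vanish slowly. As in Schlag's model, we count states and make no charge for the description of the transition probabilities. We have found the order of the trade-off between states and mistakes near its simple end, but not the whole frontier. For more than two actions, the exact constant remains open when states may mix or when payoffs are not Bernoulli.

## A Proof for More Actions

**Proof.** (of Theorem 12) *Part (i).* Let action 1 be best and take $\delta'>\delta_i$. Obtain $Q$ from $P$ by changing only action $i$. Raise $\ell(\pi_i)$ by $\delta'$ if $i\ne1$, and lower it by $\delta'$ if $i=1$. Then action 1 is not best in $Q$.

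In Lemma 3 we can take $a_s/b_s=e^{-\delta'}$ in the states that choose $i$, and $a_s=b_s=1$ in all others. So $Ee^{-\delta'M_{n,i}}\le n^{-1+o(1)}$. We conclude as in Theorem 4.

*Part (ii).* We use the stages of Section 6.1. With incumbent $a$, stage $k$ runs as follows.

**Rest.** In a single state, choose $a$ and leave with probability $q_k$ per round.

**Survey.** Choose each action $t_k$ times, counting every round. The decision $\hat P$ is taken to be Bernoulli with means $\hat\pi_i\in(0,1)$. Lemma 8 holds as before.

**Test.** Put $c_a=\hat\pi_a-7/m$, and $c_i=\hat\pi_i+7/m$ for $i\ne a$. The test fails at once unless $c_i\le c_a-1/m$ for all $i\ne a$. If these inequalities hold, all these aspiration levels lie in $[7/m,1-7/m]$. Let
$$L_i=\Big\lceil\frac{w_k+1}{\ell(c_a)-\ell(c_i)}\Big\rceil\ \ (i\ne a),\qquad L_a=\max_{i\ne a}L_i,\qquad B=\lceil\sqrt{w_k}\,\rceil .$$
Run $K$ walks in turn. Walk $i$ chooses action $i$, starts at $0$ and ends at $-B$ or $L_i$. Walk $a$ moves up with probability $(x-c_a)^+$ and down with probability $(c_a-x)^+$. Walk $i\ne a$ moves up with probability $(c_i-x)^+$ and down with probability $(x-c_i)^+$. If all walks reach the top, the test is passed and $a$ is kept. Otherwise it fails.

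**Review.** After a failure, choose each action $k^2$ times. An action with the most successes becomes the incumbent.

The log odds of a step up are $\ell(\pi_a)-\ell(c_a)$ in walk $a$ and $\ell(c_i)-\ell(\pi_i)$ in walk $i\ne a$. Suppose that $\pi_i\ge\pi_a$ for some $i\ne a$. By the gambler's ruin bound and $L_a\ge L_i$, the test is passed with probability at most
$$\exp\big(-L_i(\ell(\pi_i)-\ell(c_i))^+-L_a(\ell(c_a)-\ell(\pi_a))^+\big)\le e^{-L_i(\ell(c_a)-\ell(c_i))}\le e^{-w_k-1}.$$

If all means are equal there are no mistakes. Otherwise let $\Delta_0$ be the smallest positive difference between two means. By Hoeffding's inequality, a review selects an action that is not best with probability at most $Ke^{-\Delta_0^2k^2/2}$. As in Step 2 of Theorem 9, the probability $e_k$ that the incumbent is not best satisfies (6). Step 4 applies with the rest state as the first state of each stage.

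Each round of a walk is a step with probability at least $7/m$, and $L_i\le m(w_k+1)$. So the test takes $k^{o(1)}$ rounds in expectation. Stage $k$ therefore costs at most $e_k/q_k+O(k^2)=O(k^2)$ mistakes in expectation. With (9) we obtain $EN_n=O(k(n)^3)=O(\log^3n)$.

Finally let action 1 be the only best action. Suppose that it is the incumbent, the survey is accurate and $k$ is large. By Lemma 8(ii), $c_i\to\pi_i$ for all $i$, so the test does not fail at once. Moreover $\pi_1\ge c_1+1/m$, and $\pi_i\le c_i-1/m$ for $i\ne1$. As $\ell'\ge4$, all walks have log odds at least $4/m$. The test thus fails with probability at most $Ke^{-4B/m}$, which is negligible. Almost surely all but finitely many stages are good.

The walks of such a test have $\big(\sum_i1/\delta_i+o(1)\big)w_k$ states in total. Step 5 of Theorem 9, with the rest states added to $V_n$, shows that the rule fits into $\big(\sum_i1/\delta_i\big)\log n$ states. Together with part (i) this gives the limit of each $M_{n,i}/\log n$. ■
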